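\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}[section]

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Rmax{\R_{\max}}

\begin{document}

\begin{frontmatter}

\title{Newton iterations for tropical pseudolinear optimization are exponential for every choice of strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the Newton schemes for tropical pseudolinear optimization with two-sided constraints can take exponentially many iterations, however the optimal strategies in the underlying mean-payoff games are chosen. Under the best choice, the worst-case number of iterations grows like the square root of the initial optimality gap. Predicting the number of iterations is PSPACE-complete.
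\end{abstract}

\end{frontmatter}

\section{Introduction}

Tropical linear algebra treats expressions built from maxima and sums as if they were linear. It is a convenient language for synchronization and scheduling~\cite{But}. Its systems of two-sided inequalities can also express disjunctions, and Akian, Gaubert and Guterman~\cite{AGG} proved that deciding their solvability amounts to solving a mean-payoff game.

Two methods are commonly used to optimize over such systems. One is bisection, described by Butkovi\v{c}~\cite{But}. The other is the Newton method of Gaubert, Katz and Sergeev~\cite{GKS}, in which an optimal strategy of a game takes the place of a derivative. Parsons, Sergeev and Wang~\cite{PSW} adapted both methods to the pseudolinear objectives studied by Krivulin~\cite{Kri}, and added a Newton scheme for integer data. In their experiments with a wide range of entries, Newton needed considerably fewer iterations than bisection.

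We work over $\Rmax=\R\cup\{-\infty\}$ with $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$, extended to matrices in the usual way. For a column $x$, the row with entries $-x_j$ is denoted by $x^-$. The optimization problem of~\cite{PSW} is the following.

\begin{problem}[Pseudolinear optimization]
\label{prob:main}
For $U,V\in\Rmax^{m\times n}$, $b,d\in\Rmax^m$, $p\in\Rmax^n$ and $q\in(\R\cup\{+\infty\})^n$, compute
\[
\lambda^*=\min_{x\in\R^n}\{x^-\otimes p\oplus q^-\otimes x\colon\ U\otimes x\oplus b\leq V\otimes x\oplus d\}.
\]
\end{problem}

Throughout, the finite entries are integers and $\lambda^*$ is finite. A Newton iteration starts from an upper bound $\lambda_t$, takes an optimal strategy of a game depending on $\lambda_t$, and solves the easy problem obtained by fixing this strategy. The result is $\lambda_{t+1}$. We call the sequence $\lambda_1>\dots>\lambda_N=\lambda^*$ a \emph{run} of length $N$, and we call $\Delta=\lambda_1-\lambda^*$ the \emph{gap}.

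Unlike a derivative, an optimal strategy is usually far from unique, and the algorithms of~\cite{PSW} accept any of them. One problem therefore has many runs, and a long run might only reflect a poor game solver. This suggests two questions.

\begin{problem}[Best choice of strategies]
\label{prob:best}
How long can the \emph{shortest} run be, in terms of the gap and in terms of the dimensions?
\end{problem}

\begin{problem}[Prediction]
\label{prob:predict}
Given an instance of Problem~\ref{prob:main}, a starting value $\lambda_1$ and a number $K$, all in binary, decide whether some run has length at most $K$.
\end{problem}

We have not found these questions in the literature. The known upper bounds are the number of strategies, which can be $(n+1)^m$, and a bound linear in $\Delta$~\cite{GKS,PSW}. Gaubert et al.~\cite[Section 1.3]{GKS} left the worst-case behaviour of their method for further work. Our answers are as follows.

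\begin{enumerate}[(a)]
\item There is always a run of length $O(n\sqrt\Delta)$. There are problems with $n=O(\log^2\Delta)$ in which every run is longer than $\sqrt{\Delta/\log_2\Delta}$.
\item For $m\geq 4n$ there is always a run of length $(m/n)^{O(n)}$, and there are problems in which every run has length $(m/n)^{\Omega(n/\log n)}$. For $m=n^2$ this is $2^{\Omega(n)}$. If strategies are read off from eigenvectors, then $(m/n)^{\Omega(n)}$ iterations can be needed.
\item Problem~\ref{prob:predict} is PSPACE-complete. It is hard already on instances where all runs give the same answer.
\end{enumerate}

Bisection solves only $O(\log\Delta)$ games, and recent preprints solve mean-payoff games in strongly polynomial time; see Comin~\cite{Com}, who refines an algorithm of OpenAI. By our results, no game solver can make the Newton schemes polynomial.

Let us compare this with earlier work. For linear fractional combinatorial optimization, where the function whose zero is sought is convex, Newton's method is strongly polynomial by a theorem of Radzik~\cite{Rad}. Friedmann's lower bound~\cite{Fri} concerns strategy improvement within one game, whereas we count each game as a single step. Hassan, Aminu and Muhammad~\cite{HAM} report worst-case instances for a different scheme, which traces a whole bi-objective Pareto front. PSPACE-hardness of prediction is known for simplex methods~\cite{APR,FS}, and we borrow from those papers the plan of simulating an iterated circuit.

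The closest construction is that of Bezem, Nieuwenhuis and Rodr\'{\i}guez-Carbonell~\cite{BNR}. It was used for central paths in~\cite{ABGJ}, and Loff and Skomra~\cite[Example 3.5]{LS} derived from it a parametric game whose value has exponentially many breakpoints. The folds of Section~\ref{s:dim} are a variant of it. Many breakpoints are not enough for our purpose, since a Newton step can pass over them. We need exponentially many plateaus, each much longer than the total height of the graph, and constructing these is our main task.

Our examples use only the simplest disjunctive constraints. After a change of sign, each constraint says that a task must wait, with a time lag, for one of at most two events. The objective is the starting time of a single task.

Section~\ref{s:prel} recalls the game and the algorithms, and Section~\ref{s:upper} contains the upper bounds. The lower bounds in (a) and (b) are proved in Sections~\ref{s:counter} and~\ref{s:dim}, and (c) is proved in Section~\ref{s:pspace}. Section~\ref{s:ext} transfers the lower bounds to pseudoquadratic and linear-fractional optimization.

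\section{Preliminaries}
\label{s:prel}

\subsection{The parametric game}

Following~\cite{PSW}, put
\[
A=\begin{pmatrix}U&b\\-\infty&p\\q^-&-\infty\end{pmatrix},\qquad
B(\lambda)=\begin{pmatrix}V&d\\\lambda\otimes I&-\infty\\-\infty&\lambda\end{pmatrix},
\]
where $I$ is the tropical identity matrix. Every column of $A$ and every row of $B(\lambda)$ is assumed to have a finite entry. The last column is denoted by $o$ and represents the constant $0$.

A \emph{strategy} $\sigma$ of player Max selects a finite entry $B_{i\sigma(i)}$ in each row. There is a choice only in the first $m$ rows. Let $D^\sigma(\lambda)$ be the digraph on the $n+1$ columns which has, for each finite $A_{ij}$, an arc $j\to\sigma(i)$ of weight $B_{i\sigma(i)}(\lambda)-A_{ij}$. Parallel arcs are allowed, and all cycles and paths below are elementary.

Let $\Phi(\lambda)$ be the least value, over the initial nodes, of the mean-payoff game given by $A$ and $B(\lambda)$. Let $\Phi^\sigma(\lambda)$ be the same quantity when Max must play $\sigma$. We need only the following facts about games.

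\begin{proposition}[{\cite[Section 2]{GKS}, \cite[Section 3]{PSW}}]
\label{p:basic}
The number $\Phi^\sigma(\lambda)$ is the least mean weight of a cycle in $D^\sigma(\lambda)$. Moreover,
\[
\Phi(\lambda)=\max_\sigma\Phi^\sigma(\lambda),\qquad \lambda^*=\min\{\lambda\colon\Phi(\lambda)\geq0\}.
\]
\end{proposition}

Every arc whose weight contains $\lambda$ is incident to $o$. Hence every cycle mean has the form
\begin{equation}
\label{e:mean}
(a\lambda+c)/\ell,\qquad 1\leq\ell\leq n+1,\quad a\in\{0,1,2\},\quad a\leq\ell,\quad c\in\Z.
\end{equation}
In particular, $\Phi$ and $\Phi^\sigma$ are non-decreasing, piecewise linear and $1$-Lipschitz.

We call $\sigma$ \emph{optimal at $\lambda$} if $\Phi^\sigma(\lambda)=\Phi(\lambda)$. This includes the strategies that are optimal from every initial node. All cycle means of a digraph are at least $\mu$ exactly when there is a real vector $z$ with $\mu+z_j\leq c+z_l$ for every arc $j\to l$ of weight $c$. Therefore the system
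\begin{equation}
\label{e:margin}
\Phi(\lambda)\otimes A\otimes z\leq B(\lambda)\otimes z
\end{equation}
has a solution $z\in\R^{n+1}$, and a strategy that selects a maximal term in each row of $B(\lambda)\otimes z$ is optimal. The strategy that selects the first maximal term is said to be \emph{read off from $z$}.

\subsection{Newton iterations}

Define
\[
\theta(\sigma)=\min\{\lambda\colon\Phi^\sigma(\lambda)\geq0\}.
\]
By~\eqref{e:mean}, $\lambda^*$ and all finite $\theta(\sigma)$ belong to $\frac12\Z$.

\begin{algorithm}[h]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Newton iterations with parameter $\epsilon\in(0,1/2]$\label{a:newton}}
\begin{algorithmic}[1]
\REQUIRE An instance of Problem~\ref{prob:main} and $\lambda_1\in\frac12\Z$ with $\lambda_1\geq\lambda^*$.
\STATE $t=1$.
\WHILE{$\Phi(\lambda_t-\epsilon)\geq0$}
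\STATE Choose a strategy $\sigma_t$ that is optimal at $\lambda_t-\epsilon$.
\STATE Set $\lambda_{t+1}=\theta(\sigma_t)$ and increase $t$ by one.
\ENDWHILE
\ENSURE $\lambda_t=\lambda^*$.
\end{algorithmic}
\end{algorithm}

For $\epsilon=1/2$, Algorithm~\ref{a:newton} gives the iterates of the integer scheme \cite[Algorithm 3]{PSW}. For $\epsilon<1/(4n+4)$, no two distinct functions~\eqref{e:mean} meet in $[\lambda_t-\epsilon,\lambda_t)$. The allowed strategies are then exactly those optimal on a left neighbourhood of $\lambda_t$, and we obtain \cite[Algorithm 2]{PSW}. All our bounds hold for every $\epsilon\in(0,1/2]$. In Problem~\ref{prob:predict} we take $\epsilon=1/2$ or $\epsilon=1/(4n+5)$.

The length $N$ of a run is the number of games solved. Put $\mu_t=\Phi(\lambda_t-\epsilon)$. For $t<N$ we have $\mu_t\geq0$, and the Lipschitz property gives
\begin{equation}
\label{e:step}
\lambda^*\leq\lambda_{t+1}\leq\lambda_t-\epsilon-\mu_t.
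\end{equation}

\subsection{Form of the examples}

We describe a problem by a list of inequalities
\[
y\leq\max(y'+c',\,y''+c'')\qquad\text{or}\qquad y\leq y'+c',
\]
where $y$ is a variable and each of $y',y''$ is a variable or the constant $0$. The objective is $-x$ for one distinguished variable $x$. Thus $p$ has one finite entry, while $b$ and $q$ have none.

A strategy keeps one term of each maximum, and each resulting inequality $y\leq y'+c$ gives an arc $y\to y'$ of weight $c$. The only arc leaving $o$ is the \emph{objective arc} $o\to x$, of weight $\lambda$. Subtracting a positive constant from all variables preserves the constraints, so every $\lambda_1\geq\lambda^*$ is the objective value of a feasible point.

\section{Upper bounds}
\label{s:upper}

\begin{proposition}
\label{p:upper}
Consider a run of length $N$ with gap $\Delta>0$.
\begin{enumerate}[(i)]
\item If each $\sigma_t$ minimizes $\theta$ among the strategies optimal at $\lambda_t-\epsilon$, then $N\leq(3n+4)\sqrt\Delta+4n+5$.
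\item If each $\sigma_t$ is read off from a solution of~\eqref{e:margin} at $\lambda_t-\epsilon$, then $N\leq\binom{m+n}{n}+1$.
\item If $\Phi$ is strictly increasing on $[\lambda^*,\lambda_1]$, then $N\leq(n+1)\ln(2\Delta)+2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $t<N$, let $\Lambda$ be the least point with $\Phi(\Lambda)=\mu_t$. By monotonicity, a strategy optimal at $\Lambda$ is also optimal at $\lambda_t-\epsilon$. Hence $\lambda_{t+1}\leq\Lambda$, and so $\mu_{t+1}<\mu_t$. Thus $\mu_1,\dots,\mu_{N-1}$ are distinct and non-negative. Their sum is at most $\Delta$ by~\eqref{e:step}.

By~\eqref{e:mean}, for each $t$ there is $\ell\leq n+1$ such that $\ell\mu_t$ is congruent modulo $1$ to one of $0$, $-\epsilon$, $\frac12-\epsilon$, $-2\epsilon$. For $y>0$, the number of the $\mu_t$ in $[0,y]$ is therefore at most
\[
\sum_{\ell=1}^{n+1}4(\ell y+1)=2(n+1)(n+2)y+4(n+1).
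\]
At most $\Delta/y$ of them exceed $y$. Take $y=\sqrt\Delta/(n+2)$.

(ii) The strategies $\sigma_1,\dots,\sigma_{N-1}$ are distinct, since their values of $\theta$ are. It remains to count the strategies that can be read off from a vector. This is the known count of generic types~\cite{DS}, and we recall the argument.

Let $\sigma\neq\sigma'$ be read off from $z$ and $z'$. After a small perturbation of these vectors, all the selected maxima are unique. Summing over the first $m$ rows,
\[
\sum_i(B_{i\sigma(i)}+z_{\sigma(i)})>\sum_i(B_{i\sigma'(i)}+z_{\sigma'(i)}).
\]
If $\sigma$ and $\sigma'$ selected every column equally often, this would give $\sum_iB_{i\sigma(i)}>\sum_iB_{i\sigma'(i)}$, while $z'$ would give the opposite inequality. So such a strategy is determined by $n+1$ non-negative integers with sum $m$.

(iii) All slopes of $\Phi$ on this interval are at least $1/(n+1)$. Hence $\mu_t\geq(\lambda_t-\epsilon-\lambda^*)/(n+1)$ for $t<N$, and~\eqref{e:step} gives
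\[
\lambda_{t+1}-\lambda^*\leq\frac{n}{n+1}(\lambda_t-\lambda^*).
\]
Since $\lambda_{N-1}-\lambda^*\geq1/2$, the bound follows.
\end{proof}

By (iii), long runs can only be caused by plateaus of $\Phi$.

\section{A binary counter}
\label{s:counter}

\subsection{Construction}

Fix integers $k\geq1$ and $L\geq(k+1)2^k$. Put $w_i=2^{k-i}$ and $w(S)=\sum_{i\in S}w_i$. An integer $0\leq s<2^k$ has binary digits $s_1,\dots,s_k$, and we write $s^{(j)}=\sum_{i\leq j}s_iw_i$, so that $s^{(k)}=s$. We will use that
\begin{equation}
\label{e:zero}
s_i=0\quad\Longrightarrow\quad s^{(i-1)}+w_i\geq s+1.
\end{equation}

The \emph{counter} has $k$ blocks of variables. Block $j$ consists of $y_{j,0},\dots,y_{j,j}$. We abbreviate $u_j=y_{j,j}$ and let $u_0=y_{0,0}$ be the constant $0$. The objective is $-u_k$. The constraints, for $1\leq i\leq j\leq k$, are
\begin{align}
y_{j,i}&\leq\max(y_{j,i-1},\ u_{i-1}-Lw_i),\label{e:c1}\\
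y_{j,i}&\leq y_{j,i-1}+(j+1)w_i,\label{e:c2}\\
y_{j,0}&\leq u_j+(j+1)(w_j-1),\label{e:c3}\\
u_j&\leq u_{j-1}.\label{e:c4}
\end{align}
There are $n=k(k+3)/2$ variables and $m=2n$ constraints.

Each block is a cycle. By choosing the second term in~\eqref{e:c1}, Max raises the least mean of this cycle by $w_i$. In exchange he opens a very negative arc towards $o$, which makes the next Newton iterate worse.

\subsection{The value of the game}

A strategy $\sigma$ is given by the sets $S_j\subseteq\{1,\dots,j\}$ of those $i$ for which it keeps the second term of~\eqref{e:c1}. Arcs leaving block $j$ lead to earlier blocks or to $o$. Hence a cycle avoiding $o$ goes once round a single block $j$ and has $j+1$ arcs. The least mean of a cycle avoiding $o$ is therefore
\[
\nu(\sigma)=\min_{1\leq j\leq k}\bigl(w(S_j)+w_j-1\bigr)\in\{0,\dots,2^k-1\}.
\]

Let $\delta_j(\sigma)$ be the least weight of a path from $u_j$ to $o$, with $\delta_0=0$. Such a path can enter block $l$ only at $u_l$, so it uses no arc~\eqref{e:c3}. Every other arc lowers the second index by one. The path thus has exactly $j$ arcs, one for each $i\leq j$, and
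\begin{equation}
\label{e:arcs}
\text{the arc for $i$ has weight $-Lw_i$ or a weight in $[0,(k+1)w_i]$.}
\end{equation}
Consequently
\begin{equation}
\label{e:phisigma}
\Phi^\sigma(\lambda)=\min\Bigl(\nu(\sigma),\frac{\lambda+\delta_k(\sigma)}{k+1}\Bigr),\qquad\theta(\sigma)=-\delta_k(\sigma).
\end{equation}

\begin{proposition}
\label{p:counter}
Let $0\leq s<2^k$ be an integer.
\begin{enumerate}[(i)]
\item If $\nu(\sigma)\geq s$, then $\delta_j(\sigma)\leq-Ls^{(j)}$ for all $j$.
\item The strategy with $S_j=\{i\leq j\colon s_i=1\}$ has $\nu=s$ and $\delta_j=-Ls^{(j)}$ for all $j$.
\end{enumerate}
Hence
\begin{equation}
\label{e:stairs}
\Phi(\lambda)=\max_{0\leq s<2^k}\min\Bigl(s,\frac{\lambda-Ls}{k+1}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
(i) We use induction on $j$. The number $w(S_j)$ is a multiple of $w_j$ greater than $s-w_j$, so $w(S_j)\geq s^{(j)}$.

\textbf{Case 1:} $w(S_j)=s^{(j)}$. Then $j\in S_j$ if and only if $s_j=1$. Either~\eqref{e:c1} or~\eqref{e:c4} gives an arc $u_j\to u_{j-1}$ of weight $-Ls_jw_j$, and the claim follows from the claim for $j-1$.

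\textbf{Case 2:} $w(S_j)>s^{(j)}$. Then some $i\in S_j$ has $s_i=0$. Go from $u_j$ to $y_{j,i}$ along the arcs~\eqref{e:c2}, whose total weight is less than $(k+1)2^k\leq L$, and then go to $u_{i-1}$. By induction and~\eqref{e:zero},
\[
\delta_j\leq L-Lw_i-Ls^{(i-1)}\leq-Ls\leq-Ls^{(j)}.
\]

(ii) We have $s^{(j)}+w_j-1\geq s$, with equality for $j=k$, so $\nu=s$. Under this strategy an arc of weight $-Lw_i$ is present only if $s_i=1$. Thus $\delta_j\geq-Ls^{(j)}$ by~\eqref{e:arcs}, and (i) gives equality.

Formula~\eqref{e:stairs} follows from~\eqref{e:phisigma}, applying (i) with $s=\nu(\sigma)$ for one inequality and (ii) for the other.
\end{proof}

\begin{theorem}
\label{t:counter}
On the counter, every run with $\lambda_1\geq2^kL$ has length greater than $2^k$. In particular, for $L=(k+1)2^k$ and $\lambda_1=2^kL$, every run is longer than $\sqrt{\Delta/\log_2\Delta}$.
\end{theorem}

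\begin{proof}
By~\eqref{e:stairs}, $\lambda^*=0$. Suppose that $\lambda_t\geq L(s+1)$, where $0\leq s<2^k$. Then
\[
\lambda_t-\epsilon-Ls\geq L-\epsilon\geq(k+1)s,
\]
so $\Phi(\lambda_t-\epsilon)\geq s$. Any optimal $\sigma_t$ therefore has $\nu(\sigma_t)\geq s$. By~\eqref{e:phisigma} and Proposition~\ref{p:counter}(i), $\lambda_{t+1}\geq Ls$. Induction gives $\lambda_{2^k}\geq L>0$.

In the special case $\Delta=(k+1)4^k$, and $k+1\leq\log_2\Delta$.
\end{proof}

\begin{example}
For $k=2$ and $L=12$, the function $\Phi$ takes the values $0,1,2,3$ on the plateaus $[0,12]$, $[15,27]$, $[30,42]$ and $[45,\infty)$. Starting from $48$ and always taking the best optimal strategy, we obtain the run $48,36,24,12,0$, which visits every plateau.
\end{example}

\section{Dependence on the dimensions}
\label{s:dim}

The counter gives $2^{\Omega(\sqrt n)}$ iterations. To do better we use circuits made of assignments $y=\min_i\max(\cdot,\cdot)$. Such an assignment is turned into constraints by writing one inequality $y\leq\max(\cdot,\cdot)$ for each $i$.

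Suppose that a circuit has two inputs, set to $0$ and $h$, and output $T(h)$. If the terms of the maxima are fixed by a strategy $\sigma$, the circuit computes $\min(\alpha_\sigma,h-\kappa_\sigma)$. Here $\alpha_\sigma$ and $-\kappa_\sigma$ are the least weights of paths from the output to the first and the second input. By monotonicity,
\begin{equation}
\label{e:circuit}
T(h)=\max_\sigma\min(\alpha_\sigma,\,h-\kappa_\sigma),
\end{equation}
and the maximum is attained by every $\sigma$ that selects maximal terms at $h$.

\subsection{Folds}

For $P>0$, let $\tau_P(h)$ be the distance from $h$ to $2P\Z$, and put
\[
f_P(h)=\frac{h-\tau_P(h)}2,\qquad g_P(h)=\frac{h+\tau_P(h)}2.
\]
For integer $i$, the staircase $f_P$ equals $h-iP$ on $[(2i-1)P,2iP]$ and equals $iP$ on $[2iP,(2i+1)P]$.

Fix an integer $\beta\geq2$. The \emph{fold with step $P$} maps a pair $(f,g)$ to
\begin{align*}
f'&=\min_{0\leq i\leq\beta}\max\bigl(f+iP,\ g-(i+1)P\bigr),\\
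g'&=\min_{0\leq i\leq\beta}\max\bigl(f+iP,\ g-iP\bigr).
\end{align*}

\begin{proposition}[cf.~\cite{BNR}]
\label{p:fold}
Let $L>0$, $P_j=(2\beta)^{k-j}L$ and $0\leq h\leq P_0$. For $0\leq j\leq k$, the folds with steps $P_1,\dots,P_j$, applied in this order, map $(0,h)$ to $(f_{P_j}(h),g_{P_j}(h))$.
\end{proposition}

\begin{proof}
The case $j=0$ holds since $\tau_{P_0}(h)=h$. For the induction step write $P=P_j$. The incoming pair has $f+g=h$ and $g-f=\tau$, where $0\leq\tau\leq2\beta P$ and $\tau\equiv\pm h\pmod{2P}$. Since $2\max(a,c)=a+c+|a-c|$,
\begin{align*}
2g'&=h+\min_{0\leq i\leq\beta}|\tau-2iP|=h+\tau_P(h),\\
2f'&=h-P+\min_{0\leq i\leq\beta}|\tau-(2i+1)P|=h-\tau_P(h).\qedhere
\end{align*}
\end{proof}

\subsection{Strategies given by eigenvectors}

An \emph{eigenvector} of the game is a vector $z\in\R^{n+1}$ such that, for some $\mu$,
\[
\min_{i\colon A_{ij}\in\R}\bigl((B(\lambda)\otimes z)_i-A_{ij}\bigr)=\mu+z_j\quad\text{for all $j$}.
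\]
In that case the game has value $\mu$ at every node, and $z$ solves~\eqref{e:margin}. Policy iteration~\cite{DG} computes such a vector when one exists. For strategies obtained in this way, Proposition~\ref{p:upper}(ii) is tight up to a constant factor in the exponent.

\begin{proposition}
\label{p:eigen}
For $k\geq1$ and $\beta\geq2$ there is a problem with $n=2k+2$, $m\leq(\beta+1)n$ and $\lambda^*=-(2\beta)^k/2$ with the following property. If $\lambda_1=0$ and each strategy selects maximal terms at an eigenvector, then the run is $0,-1,-2,\dots,\lambda^*$. Each of these eigenvectors exists and is unique up to an additive constant.
\end{proposition}

\begin{proof}
Take variables $h,h'$ with constraints $h\leq h'$ and $h'\leq h$. Apply to $(0,h)$ the $k$ folds of Proposition~\ref{p:fold} with $L=1$. Let $x$ be the first component of the last pair, add the constraint $x\leq P_0/2$, and minimize $-x$. The circuit for $x$ computes a non-decreasing function $T\leq P_0/2$ which equals the staircase $f_1$ on $[0,P_0]$. Hence $\lambda^*=-P_0/2$.

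Let $\lambda_t=1-r$, where $1\leq r\leq P_0/2$ is an integer, and normalize by $z_o=0$. The eigenvector equations at $h$ and $h'$ say that $\mu=0$ and $h=h'$. The other equations say that all variables take their circuit values and that $T(h)=r-1+\epsilon$. The only solution is $h=2r-1+\epsilon$.

Let $\sigma$ select maximal terms at this vector. Then $\min(\alpha_\sigma,h-\kappa_\sigma)=r-1+\epsilon$. As $\alpha_\sigma$ is an integer, we get $\alpha_\sigma\geq r$ and $\kappa_\sigma=r$. Now $T(2r+1)=r$ and~\eqref{e:circuit} give $\min(\alpha_\sigma,r+1)\leq r$, so $\alpha_\sigma=r$. The least weight of a cycle through $o$ is $\lambda+\alpha_\sigma$, and therefore $\theta(\sigma)=-r$.
\end{proof}

\subsection{Arbitrary optimal strategies}

In the last example $\Phi$ vanishes on $[\lambda^*,\infty)$, so a lucky choice of strategy finishes at once. To exclude this, we flatten the staircase while keeping its steps, and then close the circuit into a cycle. All paths through the circuit must have the same number of arcs. We arrange this by recomputing intermediate values, as in the checkpointing method of Griewank~\cite{Gri}.

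\begin{theorem}
\label{t:dim}
For $k,\beta\geq2$ there is a problem with $n=O(k\log k)$, $m\leq(\beta+2)n$ and data of $O(k\log\beta)$ bits, in which every run with $\lambda_1\geq(2k+1)(2\beta^2)^k$ has length greater than $\beta^k$.
\end{theorem}

Given bounds $n$ and $m\geq4n$ on the dimensions, take $\beta=\lfloor m/n\rfloor-2$ and $k$ of order $n/\log n$. This yields the bound $(m/n)^{\Omega(n/\log n)}$ of the Introduction.

\begin{proof}
Put $L=(2k+1)\beta^k$, $P_j=(2\beta)^{k-j}L$ and $Q_j=2k\beta^{k-j}$.

\textbf{Step 1: folds and delays.} A \emph{delay} copies a pair into two new variables. We say that a pair has type $(j,e)$ if it is obtained from the input pair by the folds with steps $P_1,\dots,P_j$, interleaved with $e$ delays. Its value does not depend on the delays, and every path from it to an input has $j+e$ arcs.

Consider the set of types $X_k=\{(j,2(k-1-j))\colon0\leq j<k\}$. We have $X_1=\{(0,0)\}$ and, for $k=k_1+k_2$,
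\[
X_k=\bigl((k_1,0)+X_{k_2}\bigr)\cup\bigl((0,2k_2)+X_{k_1}\bigr).
\]
So we can branch into $k_1$ folds on one side and $2k_2$ delays on the other, and continue recursively. Splitting as evenly as possible, we produce all types in $X_k$ with at most $2k\lceil\log_2k\rceil$ operations. With $k+1$ more operations we obtain a pair of type $(k,0)$ and pairs of types $(j,2k-2j-1)$ for $0\leq j<k$. Denote their first components by $F_k$ and $F_j$ respectively. Let $F_0'$ be the second component of the pair containing $F_0$.

\textbf{Step 2: flattening.} Let $T_k$ be the variable $F_k$, and for $j=k,\dots,1$ define
\begin{equation}
\label{e:flat}
T_{j-1}=\min_{0\leq i<\beta}\ \max\bigl(F_{j-1}+iQ_j,\ T_j-iP_j+iQ_j\bigr).
\end{equation}
In the minimum defining $T_0$, include two further terms, $F_0'$ and $F_0+2k\beta^k$. By the choice of types, every path from $T_j$ to an input has $2k-j$ arcs. Let $T(h)$ be the value of $T_0$ on the input $(0,h)$.

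For $0\leq s<\beta^k$ with base-$\beta$ expansion $s=\sum_js_j\beta^{k-j}$, put $h_s=2\sum_js_jP_j$. We claim that
\begin{equation}
\label{e:plateau}
T(h)=2ks\qquad\text{for }h\in[h_s,h_s+L].
\end{equation}
For such $h$, downward induction on $j$ gives $0\leq h-2\sum_{l\leq j}s_lP_l\leq P_j$, because $2(\beta-1)P_j+P_j\leq P_{j-1}$. In particular $h\leq P_0$, and Proposition~\ref{p:fold} gives $F_j=\sum_{l\leq j}s_lP_l$.

Put $\rho_j=\sum_{l>j}s_lQ_l$, so that $0\leq\rho_j<Q_j$. We show by downward induction that $T_j=F_j+\rho_j$. This is clear for $j=k$. If it holds for $j$, the $i$th term of~\eqref{e:flat} equals
\[
F_{j-1}+iQ_j+\max\bigl(0,\ \rho_j+(s_j-i)P_j\bigr).
\]
For $i=s_j$ this is $F_{j-1}+\rho_{j-1}$. It is no smaller for $i>s_j$, since $Q_j>\rho_j$, and no smaller for $i<s_j$, since $P_j\geq Q_j$. The two further terms for $T_0$ equal $h$ and $2k\beta^k$, and both are at least $\rho_0=2ks$. This proves~\eqref{e:plateau}.

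\textbf{Step 3: the runs.} Identify the first input and the output $T_0$ with a single variable $x$. Let the second input be the constant $0$, and minimize $-x$. Each variable is on the left of at most $\beta+2$ inequalities, so the problem has the stated size.

A cycle avoiding $o$ is a path from the output to the first input. A cycle through $o$ consists of the objective arc and a path to the second input. Therefore
\[
\Phi^\sigma(\lambda)=\min\Bigl(\frac{\alpha_\sigma}{2k},\ \frac{\lambda-\kappa_\sigma}{2k+1}\Bigr),
\]
and $\theta(\sigma)=\kappa_\sigma$ whenever $\alpha_\sigma\geq0$. The two further terms ensure that $\kappa_\sigma\geq0$ and $\alpha_\sigma\leq2k\beta^k$.

By~\eqref{e:circuit} and~\eqref{e:plateau}, some strategy has $\alpha_\sigma\geq2ks$ and $\kappa_\sigma\leq h_s-2ks$. Hence $\Phi(h_s+s)\geq s$. In particular, $\lambda^*=0$.

Put $a_s=h_s+L-2ks$. The choice of $L$ gives $a_s\geq h_s+s+1$. Suppose that $\lambda_t\geq a_s$ with $s\geq1$. Then $\Phi(\lambda_t-\epsilon)\geq s$, so any optimal $\sigma$ has $\alpha_\sigma\geq2ks$. On the other hand,
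\[
\min(\alpha_\sigma,\ h_{s-1}+L-\kappa_\sigma)\leq T(h_{s-1}+L)=2k(s-1).
\]
It follows that $\lambda_{t+1}=\kappa_\sigma\geq a_{s-1}$. Since $\lambda_1\geq P_0\geq a_{\beta^k-1}$, we obtain $\lambda_{\beta^k}\geq a_0>0$.
\end{proof}

\subsection{The starting point}

In~\cite{PSW}, $\lambda_1$ is the objective value, rounded down to $\frac12\Z$, of a feasible point computed from the constraints alone. No rule of this kind avoids long runs. This is so even for $p=q\in\Z^n$, when the objective is the Chebyshev distance $\|x-p\|_\infty$. The proof is in the Appendix.

\begin{proposition}
\label{p:start}
Take a problem from Theorem~\ref{t:counter} or Theorem~\ref{t:dim}, with $n$ variables, $m$ constraints and lower bound $N_0$ (that is, $2^k$ or $\beta^k$). There are a solvable system of $2m$ constraints in $2n-1$ variables and an integer vector $p$ with the following property. For every solution $x^0$, and for at least one of the objectives $\|x-p\|_\infty$ and $\|x+p\|_\infty$, all runs started from $x^0$ are longer than $N_0$.
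\end{proposition}

\section{Predicting Newton iterations}
\label{s:pspace}

\subsection{Prescribing the iterates}

A Newton iteration chooses its strategy at height $\Phi(\lambda_t-\epsilon)$ but uses it at height $0$. Different cycles can be decisive at these two heights. We use the first height to force a strategy that spells out the binary digits of a number, and the second to compute with these digits. The notation is that of Section~\ref{s:counter}.

\begin{proposition}
\label{p:program}
Let $c_0,\dots,c_k$ be non-negative integers with
\[
c_0\geq(2k+1)(1+c_1+\dots+c_k),
\]
and put $\psi(s)=s-c_0-\sum_{i=1}^kc_is_i$ for $0\leq s<2^k$. One can construct in polynomial time a problem with $O(k^2)$ variables and constraints, and integers $E>E_0>0$, such that:
\begin{enumerate}[(i)]
\item if $\lambda_t=Es+E_0$ for an integer $0\leq s<2^k$, then $\lambda_{t+1}=E\psi(s)+E_0$, for every choice of optimal strategy;
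\item $\Phi$ is strictly increasing on $(-\infty,0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put
\[
G=4(2k+1)2^k,\quad L=2^{k+2}G,\quad E=L-G,\quad E_0=\frac G2,\quad M=\frac{Ec_0-E_0}{2k+1}.
\]
These are integers, and the hypothesis gives $M\geq E_0+E\sum_{i\geq1}c_i$. Take the counter with this $L$, write $v_0=u_k$, and add for $i=1,\dots,k$ the constraints
\begin{align}
v_i&\leq\max(v_{i-1},e_i),\label{e:r1}\\
e_i&\leq_{k+1}u_{i-1}-Lw_i+L/2,\label{e:r2}\\
v_i&\leq_{2}v_{i-1}+Gw_i,\label{e:r3}\\
v_i&\leq v_{i-1}+Gw_i+Ec_i.\label{e:r4}
\end{align}
Here $y\leq_\ell y'+c$ stands for a chain of $\ell$ inequalities through $\ell-1$ new variables, that is, a path of $\ell$ arcs with total weight $c$. The objective is now $-v_k$.

Finally, add $M$ to every right-hand side, including those in the counter and the chains, and subtract $M$ from the objective. This adds $M$ to every arc and hence to every $\Phi^\sigma$, so it does not change which strategies are optimal. Below, all weights and means are taken \emph{before} this addition.

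A strategy consists of a strategy in the counter and the set $R$ of those $i$ for which it keeps $e_i$ in~\eqref{e:r1}. The cycles avoiding $o$ are those of the counter, with least mean $\nu\geq0$. The cycles through $o$ have at most $3k+1$ arcs and are of two kinds. Those which pass through $v_0$ have at least $2k+1$ arcs, and their least weight is
\begin{equation}
\label{e:main}
\lambda+Gw(R)+\delta_k.
\end{equation}
Those which pass through $e_i$, for a given $i\in R$, have at least
\[
1+(k-i)+1+(k+1)+(i-1)=2k+2
\]
arcs, and their least weight is
\begin{equation}
\label{e:exit}
\lambda+Gw(R\cap\{i+1,\dots,k\})+L/2-Lw_i+\delta_{i-1}.
\end{equation}
Note that $Gw(S)<L/4$ for every set $S$. Every strategy has a cycle of the first kind, so $\lambda^*$ is finite.

(i) Let $\lambda_t=Es+E_0$. Consider first the strategy of Proposition~\ref{p:counter}(ii), together with $R=\{i\colon s_i=1\}$. Then~\eqref{e:main} equals $\lambda-Es$, and~\eqref{e:exit} is at least $\lambda+L/2-Ls\geq\lambda-Es$. At $\lambda_t-\epsilon$, every cycle through $o$ thus has weight at least $E_0-\epsilon\geq(3k+1)2^k$. So all cycle means are at least $s$.

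Now let $\sigma$ be any strategy optimal at $\lambda_t-\epsilon$. Its cycle means are also at least $s$. Hence $\delta_j\leq-Ls^{(j)}$ for all $j$, and all cycles have non-negative weight at $\lambda_t$.

If some $i\in R$ had $s_i=0$, then by~\eqref{e:zero} the value of~\eqref{e:exit} at $\lambda_t$ would be at most
\[
Es+E_0+3L/4-L(s+1)\leq E_0-L/4<0.
\]
So $R\subseteq\{i\colon s_i=1\}$. The value of~\eqref{e:main} at $\lambda_t$ is
\[
G/2+G\bigl(w(R)-s\bigr)+(\delta_k+Ls)\geq0,
\]
and the last two summands are non-positive. It follows that $R=\{i\colon s_i=1\}$ and $-G/2\leq\delta_k+Ls\leq0$. By~\eqref{e:arcs}, the residue of $\delta_k$ modulo $L$ lies in $[0,(k+1)2^k]$. Since $(k+1)2^k<L-G/2$, we conclude that $\delta_k=-Ls$.

The step $\lambda_t-\lambda_{t+1}$ is the minimum, over the cycles through $o$, of the weight at $\lambda_t$ plus $M$ times the number of arcs. The cycles with exactly $2k+1$ arcs use neither~\eqref{e:r2} nor~\eqref{e:r3}. For them this minimum is
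\[
E_0+E\sum_ic_is_i+(2k+1)M=E\Bigl(c_0+\sum_ic_is_i\Bigr).
\]
The longer cycles give at least $(2k+2)M$, which is no smaller by the bound on $M$. Thus $\lambda_{t+1}=E\psi(s)+E_0$.

(ii) Every strategy has $\delta_j\leq0$ for all $j$. If $R$ is empty then~\eqref{e:main} is at most $\lambda$, and otherwise~\eqref{e:exit} is at most $\lambda$. For $\lambda<0$ the least cycle mean is therefore negative, so it is attained only by cycles through $o$. Hence every $\Phi^\sigma$ is strictly increasing on $(-\infty,0)$, and so is $\Phi$.
\end{proof}

\subsection{PSPACE-completeness}

The map $\psi$ is affine in the digits of $s$, but the carries in binary addition are enough to evaluate Boolean gates.

\begin{theorem}
\label{t:pspace}
Problem~\ref{prob:predict} is PSPACE-complete. It remains PSPACE-hard on instances in which either all runs have length at most $K$ or none has.
\end{theorem}

\begin{proof}
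The iterates have polynomial bit size, and $\Phi$ can be evaluated in polynomial space by enumerating strategies. A run can thus be guessed and checked step by step. By Savitch's theorem, that nondeterministic and deterministic polynomial space coincide, the problem is in PSPACE.

For hardness, take a deterministic polynomial-space machine that halts on every input, and regard its halting configurations as fixed points. For a given input, one step of the machine is computed by a layered circuit of polynomial size with binary AND and NAND gates. A gate may read the same wire twice, so values can be copied from layer to layer. Identify the output layer with the input layer. This gives a network of $r$ gates, which we update simultaneously.

Initialize the input layer with the initial configuration, and each inner layer with the values it takes on that configuration. If the circuit has depth $H$, then after $t$ updates the input layer holds the configuration at time $\lceil t/H\rceil$. The network therefore reaches a fixed point, and it does so within $2^r$ updates. We may assume that one gate, the \emph{flag}, indicates the accepting state. It is always $0$ if the machine rejects, and it is $1$ from time $2^r$ on if the machine accepts. By adding idle gates we may also assume that $r$ is large.

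Let $k=4r$. For $0\leq s<2^k$, consider the last $r$ digits of $s$ in base $4$. Let $\xi_l$ be the higher of the two bits of the digit of weight $4^l$. We regard $(\xi_0,\dots,\xi_{r-1})$ as a state of the network. If gate $l$ reads gates $l'$ and $l''$, put
\[
\gamma_l=\begin{cases}\xi_{l'}+\xi_{l''}&\text{for an AND gate},\\3-\xi_{l'}-\xi_{l''}&\text{for a NAND gate},\end{cases}
\qquad\Gamma(s)=\sum_{l=0}^{r-1}4^l\gamma_l.
\]
Then $0\leq\gamma_l\leq3$, and the higher bit of $\gamma_l$ is the new value of gate $l$. So $\Gamma(s)$ encodes the next state.

The difference $s-\Gamma(s)$ is an affine function of $s_1,\dots,s_k$ with integer coefficients. Let $c_1,\dots,c_k\in[0,4^r)$ be the residues of its linear coefficients modulo $4^r$. Put $Q=k4^r$ and add $2Q$ to the coefficient of the flag. Choose $c_0$ in $[(6k+3)Q,(6k+4)Q]$ congruent to the constant term modulo $4^r$. Since $1+\sum_{i\geq1}c_i\leq3Q$, Proposition~\ref{p:program} applies, and
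\[
\psi(s)\equiv\Gamma(s)\pmod{4^r}.
\]

Let $\bar s\in[2^{k-1},2^k)$ encode the initial state, and put
\[
\lambda_1=E\bar s+E_0,\qquad K=\lfloor\bar s/(c_0+Q)\rfloor.
\]
As long as $s$ stays non-negative, every run simulates the network, one update per iteration.

If the machine rejects, each iteration lowers $s$ by at most $c_0+Q$. Every run is then longer than $K$.

If the machine accepts, each iteration after the first $2^r$ lowers $s$ by at least $c_0+2Q$. Once $s$ is negative, so is the iterate. The data have $O(r)$ bits and $n=O(r^2)$, so by Propositions~\ref{p:program}(ii) and~\ref{p:upper}(iii) only $O(r^3)$ iterations remain. Every run thus has length at most $\bar s/(c_0+2Q)+2^r+O(r^3)$. For large $r$ this is at most $K$, because
\[
\frac{\bar s}{c_0+Q}-\frac{\bar s}{c_0+2Q}\geq\frac{2^{k-1}}{(6k+6)^2Q}=\frac{4^r}{72k(k+1)^2}.\qedhere
\]
\end{proof}

\section{Pseudoquadratic and linear-fractional optimization}
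\label{s:ext}

The pseudoquadratic problem of~\cite{PSW} has an additional term $x^-\otimes C\otimes x$ in the objective. If $C$ has no finite entries, the digraphs $D^\sigma(\lambda)$ are unchanged. At an integer iterate, the integer scheme for that problem uses $\epsilon=1/(n+1)$, and in our three constructions all iterates are integers when $\lambda_1$ is. So the lower bounds of Theorems~\ref{t:counter} and~\ref{t:dim} and the hardness in Theorem~\ref{t:pspace} hold for both pseudoquadratic Newton schemes.

The objective $-x$ is also a tropical linear-fractional objective. The positive Newton method of~\cite{GKS} uses the value of the game at the node $o$ in place of the least value over all nodes. In the same three constructions, every cycle of every $D^\sigma(\lambda)$ is accessible from $o$, so the two values agree. The same conclusions therefore hold for that method.

One gap remains. For the best choice of strategies, the exponents in Theorem~\ref{t:dim} and Proposition~\ref{p:upper}(ii) differ by a factor of order $\log n$. We do not know whether $O(n)$ constraints can force $2^{\Omega(n)}$ iterations in every run.

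\appendix

\section{Proof of Proposition~\ref{p:start}}

The given problem has $\lambda^*=0$, its function $\Phi$ has a finite maximum $\bar\Phi$, and all runs with $\lambda_1\geq W$ are longer than $N_0$ once the integer $W$ is large enough. Write $\Phi^\sigma(\infty)$ for the least mean of a cycle avoiding $o$, so that $\max_\sigma\Phi^\sigma(\infty)=\bar\Phi$.

Take two copies of the constraints. In the first, call the distinguished variable $u$ and replace the constant $0$ by $W$. In the second, replace the constant $0$ by the same variable $u$, and replace the distinguished variable by the constant $-W$. The copies share only the nodes $u$ and $o$. Among the arcs given by constraints, those leaving $u$ belong to the first copy and those leaving $o$ belong to the second.

A cycle within one copy keeps its original weight. Any other cycle without $\lambda$ goes from $u$ to $o$ in the first copy and returns in the second. Each of these two paths gains $W$, so for large $W$ the mean of such a cycle exceeds $\bar\Phi$.

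Let $p$ have an integer $H$ in position $u$ and zeros elsewhere. For the objective $\|x-p\|_\infty$, there is an arc $o\to u$ of weight $\lambda-H$, and all other arcs containing $\lambda$ have weight at least $\lambda$. Choose $H$ so large that, for $\lambda\geq H-W-1$, every cycle using one of these other arcs has mean greater than $\bar\Phi$. The remaining cycles containing $\lambda$ consist of the arc $o\to u$ and a path in the first copy. For strategies $\sigma'$ and $\sigma''$ in the two copies, the new problem therefore has
\[
\widetilde\Phi^{\sigma',\sigma''}(\lambda+H-W)=\min\bigl(\Phi^{\sigma'}(\lambda),\Phi^{\sigma''}(\infty)\bigr)\qquad\text{for }\lambda\geq-1.
\]
Hence $\widetilde\Phi(\lambda+H-W)=\Phi(\lambda)$ in this range, and in particular the system is solvable. If a pair is optimal at $\lambda+H-W$ with $\lambda\geq0$, then $\sigma'$ is optimal at $\lambda$, and the next iterate is $\theta(\sigma')+H-W$. So every run of the new problem is a run of the old one shifted by $H-W$.

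For the objective $\|x+p\|_\infty$, the arc of weight $\lambda-H$ is $u\to o$. The same conclusion holds with the two copies interchanged.

If the coordinate $u$ of $x^0$ is non-positive, take the first objective, and otherwise take the second. The starting value is then at least $H$. It corresponds to a starting value of at least $W$ in the old problem, so every run is longer than $N_0$. \qed

\end{document}
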